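# Hardness of the unichain condition for nearly irreducible MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

One can check in polynomial time whether every policy of an MDP is irreducible, but checking whether every policy has a single ergodic class is NP-hard. We ask how many transient states it takes to cause this difference. For every $\varepsilon>0$, we show that it is NP-hard to distinguish a multichain MDP with $N$ states from one in which every policy has a single ergodic class and at most $N^{1/2+\varepsilon}$ transient states. This holds even with two actions and at most $N^{\varepsilon}$ predecessors per state. A polynomial time algorithm shows that, with this restriction on predecessors, the exponent $1/2$ is optimal unless P = NP. Without the restriction, the algorithm handles on the order of $N^{1/3}$ transient states.

*Keywords:* Markov decision processes; Unichain condition; Transient states; Promise problems

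## 1. Introduction

Let a Markov decision process (MDP) have a set $S$ of $N$ states, a set $U$ of $M$ actions, and rational transition probabilities $p_{ij}(u)$. Costs will play no role. We write

$$\Gamma(i,u)=\{j\in S: p_{ij}(u)>0\},$$

and call $i$ a *predecessor* of $j$ if $j\in\Gamma(i,u)$ for some $u$. The *in-degree* of the MDP is the largest number of predecessors of a state. A *policy* is a map $\mu:S\to U$, and it induces a Markov chain on $S$.

The MDP is *unichain* if each of these chains has one ergodic class, and *multichain* otherwise. It is *irreducible* if each of the chains is irreducible. Both assumptions are standard in average cost theory, and they differ only in whether transient states are permitted. The following condition interpolates between them.

*Condition* UC($t$): Every policy has a single ergodic class and at most $t$ transient states.

Thus UC(0) is irreducibility and UC($N-1$) is the unichain condition. Kallenberg [4] gave a polynomial time test for irreducibility, whereas Tsitsiklis [8] proved that recognizing multichain MDPs is NP-complete. The latter problem is polynomial for deterministic MDPs [7]. Feinberg and Yang [3] showed that it is also polynomial when some state is recurrent under all policies or absorbing under some action.

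The instances in [8] are far from irreducible: each has a policy under which more than half of the states are transient. This leaves room for an efficient sufficient test for the unichain condition that succeeds on all nearly irreducible MDPs. Our main result rules this out, unless P = NP. No such test succeeds on all MDPs that satisfy UC($N^{1/2+\varepsilon}$), even among those of in-degree at most $N^\varepsilon$.

We also give a test that does succeed under UC($t$), for $t$ up to about $\sqrt{N/d}$ when the in-degree is $d$, and up to about $(N/2)^{1/3}$ in general. For MDPs of small in-degree, the change from easy to hard therefore occurs at the exponent $1/2$.

## 2. NP-hardness result

For a function $t=t(N)$, we study the following promise problem.

**Problem** MULTICHAIN($t$). *Input*: An MDP with $N$ states that either is multichain or satisfies UC($t$).

*Question*: Is the MDP multichain?

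A state $j$ is *accessible* from $i$ if suitable actions lead from $i$ to $j$ with positive probability. The MDP is *communicating* if every state is accessible from every other.

A set $C\subseteq S$ is *closed* if every $i\in C$ has an action $u$ with $\Gamma(i,u)\subseteq C$. Every ergodic class of a policy is closed, and every nonempty closed set contains an ergodic class of some policy. Hence an MDP is multichain exactly when it has two disjoint nonempty closed sets. For $t<N/2$, it satisfies UC($t$) exactly when every nonempty closed set omits at most $t$ states.

**Theorem 1.** *For every fixed $\varepsilon\in(0,1/2)$, the problem* MULTICHAIN($N^{1/2+\varepsilon}$) *is NP-hard, even for communicating MDPs with two actions and in-degree at most $N^\varepsilon$.*

The reduction is deterministic and uses three published results. Logarithms are to base 2, and $[K]=\{1,\dots,K\}$.

A *label cover* instance of size $n$ consists of a bipartite multigraph $(V,W,E)$ without isolated vertices, an alphabet $\Sigma$, nonempty sets $\Sigma_v\subseteq\Sigma$ for $v\in V$, and a map $\pi_e:\Sigma_v\to\Sigma$ for each edge $e=(v,w)$. Each of $V,W,E,\Sigma$ has at most $n$ elements. A labeling assigns $\sigma(v)\in\Sigma_v$ to each $v\in V$ and $\sigma(w)\in\Sigma$ to each $w\in W$. It satisfies $e=(v,w)$ if $\pi_e(\sigma(v))=\sigma(w)$. The *value* of the instance is the largest fraction of edges satisfied by a labeling.

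**Fact A** (Dinur and Steurer [1, Corollary 1.4 of the arXiv version]). *For every $\gamma>0$, it is NP-hard to distinguish label cover instances of size $n$ and value 1 from those of value at most $(\log n)^{-\gamma}$.*

(The definition in [1] allows edge weights and partial maps. As usual, weights can be replaced by parallel edges, and labels on which an incident map is undefined can be discarded.)

**Fact B** (a special case of Zuckerman's dispersers [9]). *For every $\delta\in(0,1)$ there are constants $a,\eta>0$ with the following property. Let $s=s(\kappa)\le 1/2$, with $1/s$ a polynomially bounded power of two. For large $\kappa$ and $K=2^\kappa$, one can construct in time polynomial in $K$ a map $D:[K]\times[k]\to[L]$, with*

$$k\le \frac{a\kappa}{\log(1/s)},\qquad L\ge K^\eta,$$

*such that $|D(X\times[k])|\ge sL$ whenever $X\subseteq[K]$ and $|X|\ge K^\delta$.*

**Fact C** (Li [5, Theorem 1.6 of the arXiv version]). *There is an integer $\rho\ge1$ such that, for large $\kappa$ and $K=2^\kappa$, one can construct in time polynomial in $K$ a $K\times K$ zero-one matrix $R$ with no constant $\kappa^\rho\times\kappa^\rho$ submatrix.*

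(The matrix is the table of a two-source extractor for min-entropy $\rho\log\kappa$, with error less than $1/2$.)

As in [8], a solution of the given instance will allow two distinguished states to lie in different ergodic classes. Almost all other states are arranged in $K\approx\sqrt N$ blocks of size $2K$, and a closed set must select at least one of several prescribed halves of each block. If the instance has no good labeling, then in all but a few blocks it must select so many halves that they cover nearly the whole block. Covering arguments of this kind come from the set cover reductions of Lund and Yannakakis [6] and Feige [2]. The use of a disperser to leave very few exceptions follows [9].

**Proof of Theorem 1.** *Parameters.* Let $\delta=\varepsilon/2$, take $a,\eta,\rho$ from Facts B and C, and define the constants

$$g=\lceil a/\delta\rceil,\qquad \gamma=\rho(2g+2)+1,\qquad \ell=\lceil\max\{5/\delta,\,4/\eta\}\rceil .$$

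We start from a label cover instance of size $n$ whose value is either 1 or at most $\nu=(\log n)^{-\gamma}$. We may assume that $n$ is large.

Put $\kappa=\ell\lceil\log n\rceil$ and $K=2^\kappa$. Let $Q$ be the least power of two with $Q\ge\kappa^\rho$, and put $s=Q^{-g}$. Construct $D$ and $R$ for these parameters. Then $k\le\delta\kappa/\log Q$, and

$$Q^k\le K^\delta,\qquad n^5\le K^\delta,\qquad n^4\le L. \tag{1}$$

Since $Q=O((\log n)^\rho)$, we have $Q^{2g+2}\nu=O(1/\log n)$. For large $n$, therefore,

$$Q\le n,\qquad 4Q\sqrt\nu<s. \tag{2}$$

By (1), we can identify the vectors $y\in[Q]^k$ with distinct rows of $R$.

*Coordinates and blocks.* Embed $\Sigma$ in a field of characteristic two with between $n$ and $2n$ elements. For field elements $\xi,\zeta$, let $h_{\xi,\zeta}(x)\in[Q]$ be given by the first $\log Q$ bits of $\xi x+\zeta$. This defines an indexed family $H$ of at most $4n^2$ functions. For a uniformly random $h\in H$, the values $h(x)$, $x\in\Sigma$, are uniform and pairwise independent.

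A *coordinate* is an element $z=(e,h)$ of $Z=E\times H$. We say that $z$ is *at* $w$ if $w\in W$ is an endpoint of $e$. Since $|Z|\le4n^3\le L$, reduction modulo $|Z|$ gives a map $[L]\to Z$ under which each coordinate has at most $2L/|Z|$ preimages. Composing $D$ with this map assigns to each $b\in[K]$ a sequence of coordinates $z(b,1),\dots,z(b,k)$. We call $b$ a *block*.

Any labeling $\sigma$ of $V$ alone determines nonempty lists

$$\Lambda_w=\{\pi_e(\sigma(v)): e=(v,w)\in E\},\qquad \Lambda_z=h(\Lambda_w)\quad\text{for } z=(e',h)\text{ at } w .$$

Call the coordinate $z$ *full* if $\Lambda_z=[Q]$.

**Claim.** *If the value is at most $\nu$, then for every labeling of $V$, fewer than $K^\delta$ blocks have no full coordinate.*

To prove this, let $\lambda=Q/\sqrt\nu$. Extend $\sigma$ by giving each $w$ a uniformly random label from $\Lambda_w$. An edge ending at $w$ is then satisfied with probability $1/|\Lambda_w|$. It follows that the fraction of edges whose endpoint $w$ has $|\Lambda_w|<\lambda$ is at most $\lambda\nu=Q\sqrt\nu$.

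Suppose that $|\Lambda_w|\ge\lambda$, and fix $\beta\in[Q]$. For random $h$, the number of $x\in\Lambda_w$ with $h(x)=\beta$ has mean $|\Lambda_w|/Q$, and its variance is at most its mean. By Chebyshev's inequality, it is zero with probability at most $Q/\lambda$. Summing over $\beta$, we find that $h(\Lambda_w)\ne[Q]$ with probability at most $Q^2/\lambda=Q\sqrt\nu$.

So at most a fraction $2Q\sqrt\nu$ of the coordinates are not full. By (2), they have fewer than $sL$ preimages in $[L]$. If $X$ is the set of blocks with no full coordinate, then $D(X\times[k])$ consists of such preimages. Fact B gives $|X|<K^\delta$, which proves the claim.

*The MDP.* The main part of the state space is a *ladder*. It has one *rung* for each pair $(b,j)\in[K]\times[K]$, consisting of the two states $[b,j,0]$ and $[b,j,1]$. The rungs are ordered lexicographically. At either state of a rung, action $x\in\{0,1\}$ leads to the state of the next rung whose last entry is $x$. At the last rung, action $x$ leads to a state $r_x$. We call $r_0$ and $r_1$ the *roots*.

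The states outside the ladder are *auxiliary*, and are of two kinds. At a *chance state*, both actions lead to a uniformly random member of a list of successors. At a *choice state*, the controller selects the next state from a list of options. For each $c\in\{0,1\}$ we have the following auxiliary states.

(a) The root $r_c$ is a chance state. Its successors are the states $v_c$, for $v\in V$.

(b) Each $v_c$ is a choice state. Its options are the states $(v,\alpha)_c$, for $\alpha\in\Sigma_v$.

(c) Each $(v,\alpha)_c$ is a chance state. For every edge $e=(v,w)$ and every coordinate $z=(e',h)$ at $w$, it has the successor $(z,h(\pi_e(\alpha)))_c$.

(d) Each $(z,\beta)_c$, with $z\in Z$ and $\beta\in[Q]$, is a chance state. Its successors are $r_c$ and all states $(b,i,\beta)_c$ with $z(b,i)=z$.

(e) Each $(b,i,\beta)_c$, with $b\in[K]$, $i\in[k]$ and $\beta\in[Q]$, is a choice state. Its options are the states $(b,y)_c$ with $y\in[Q]^k$ and $y_i=\beta$.

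(f) Each $(b,y)_c$ is a chance state. Its successors are the ladder states $[b,j,R(y,j)\oplus c]$, for $j\in[K]$, where $\oplus$ is addition modulo 2.

To use only two actions, we implement a choice among $m$ options by a binary tree of at most $m$ states, rooted at the choice state. The tree states also count as auxiliary. Finally, we delete all states that are accessible from neither root. The construction takes time polynomial in $n$.

Every cycle of possible transitions passes through a root. Hence a root is accessible from every state, and every nonempty closed set contains a root.

There is a path from $r_c$ through (b)–(f) that uses the coordinate $z(1,1)$ and enters the first rung. Taking the same path for $c=0$ and $c=1$ reaches both states of that rung. Thus no ladder state is deleted, each root is accessible from the other, and the MDP is communicating. In particular, $N\ge2K^2$.

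For each $c$, items (a)–(d) and their trees contribute $O(n^4)$ states. Items (e) and (f) and their trees contribute at most $(k+1)KQ^k$. By (1) and $k\le\kappa$, there are at most $K^{1+2\delta}$ auxiliary states in all.

The number of predecessors is at most $Q^k+2$ for a ladder state, $4n^4+2$ for a root, $n^2$ for a state in (d), $k$ for a state in (f), and one for any other state. The in-degree is therefore at most $K^\delta+2\le N^\varepsilon$.

*Instances of value 1.* Let $\sigma$ satisfy every edge. Then each list $\Lambda_z$ has a single element $\beta(z)$. For each block, put

$$y(b)=\bigl(\beta(z(b,1)),\dots,\beta(z(b,k))\bigr).$$

Let $A_c$ consist of the states

$$r_c,\quad v_c,\quad (v,\sigma(v))_c,\quad (z,\beta(z))_c,\quad (b,i,y_i(b))_c,\quad (b,y(b))_c,\quad [b,j,R(y(b),j)\oplus c],$$

for all $v,z,b,i,j$, together with the tree states that lead from $v_c$ to $(v,\sigma(v))_c$ and from $(b,i,y_i(b))_c$ to $(b,y(b))_c$.

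All of these states are accessible from $r_c$. Each chance state in $A_c$ has all its successors in $A_c$, and each choice or tree state in $A_c$ has an action that stays in $A_c$. The ladder states in $A_c$ also have such an action, because $A_c$ contains $r_c$ and one state of every rung. Thus $A_0$ and $A_1$ are closed. They use different auxiliary states and opposite states of each rung, so they are disjoint. The MDP is multichain.

*Instances of value at most $\nu$.* Let $C$ be any nonempty closed set, and let $r_c$ be a root in $C$. By (a) and (b), for each $v\in V$ there is a label $\sigma(v)$ with $(v,\sigma(v))_c\in C$. Form the lists of this labeling. By (c), the set $C$ contains $(z,\beta)_c$ whenever $\beta\in\Lambda_z$. By (d), it contains $(b,i,\beta)_c$ whenever $\beta\in\Lambda_{z(b,i)}$.

Consider a block $b$ with a full coordinate $z(b,i)$. By (e), for every $\beta\in[Q]$ the set $C$ contains a state $(b,y)_c$ with $y_i=\beta$. These $Q$ vectors $y$ index distinct rows of $R$. Since $Q\ge\kappa^\rho$, Fact C shows that fewer than $Q$ columns are constant on these rows.

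By (f), the set $C$ contains both states of the rung $(b,j)$ if column $j$ is not constant on these rows, and at least one state otherwise. Hence $C$ omits fewer than $Q$ ladder states of block $b$.

By the claim, fewer than $K^\delta$ blocks remain, and each has $2K$ ladder states. Counting all auxiliary states as omitted, we obtain, for large $n$,

$$|S\setminus C|\le QK+2K^{1+\delta}+K^{1+2\delta}\le K^{1+3\delta}.$$

Since $N\ge2K^2$ and $\delta=\varepsilon/2<1/4$, this is less than both $N^{1/2+\varepsilon}$ and $N/2$. Any two nonempty closed sets therefore intersect, and UC($N^{1/2+\varepsilon}$) holds. The theorem now follows from Fact A. □

## 3. Polynomial time result

We next show that the problem becomes easy when there are fewer transient states.

**Theorem 2.** *There is a polynomial time algorithm that takes an MDP with $N$ states and in-degree $d$, and an integer $t\ge0$ with*

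$$t^2\min\{d,2t\}+2t<N, \tag{3}$$

*and either correctly declares the MDP unichain or returns a nonempty closed set that omits more than $t$ states. In particular, it solves* MULTICHAIN($t$) *on instances that satisfy* (3).

The algorithm discards actions that cannot be used within either of two disjoint closed sets. A *restriction* of the MDP consists of a set $T\subseteq S$ and, for each $i\in T$, a nonempty set of *allowed* actions $u$, all with $\Gamma(i,u)\subseteq T$. A set $C\subseteq T$ is *safe* if every $i\in C$ has an allowed action $u$ with $\Gamma(i,u)\subseteq C$. Safe sets are closed in the original MDP.

Unions of safe sets are safe, so for each $X\subseteq T$ there is a largest safe set $C(X)$ disjoint from $X$. To compute it, start with $T\setminus X$ and repeatedly remove a state that has no allowed action staying in the current set. This is the standard computation of the states from which $X$ can be avoided, also used in [3].

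Write $C_j=C(\{j\})$. For an allowed pair $(i,u)$, define its *forced set*

$$F(i,u)=\{j\in T:\Gamma(i,u)\not\subseteq C_j\}.$$

A safe set that omits $j$ is contained in $C_j$. Consequently,

$$C\text{ safe and }\Gamma(i,u)\subseteq C\quad\Longrightarrow\quad F(i,u)\subseteq C. \tag{4}$$

The following lemma shows that, when all forced sets are small, many states can be avoided at once.

**Lemma 3.** *Assume* (3). *Suppose that a restriction satisfies $|T|\ge N-t$, $|T\setminus C_j|\le t$ for every $j\in T$, and $|F(i,u)|\le t$ for every allowed pair. Then a nonempty safe set that omits more than $t$ states can be found in polynomial time.*

**Proof.** The set $T$ is nonempty and $j\notin C_j$, so $t\ge1$. Then (3) gives $N>3t$, and hence $|T|>2t$.

For $J\subseteq T$, let $C_J=\bigcap_{j\in J}C_j$, with $C_\emptyset=T$. We will add elements to $J$ one at a time, keeping $C_J$ safe, until $|T\setminus C_J|$ first exceeds $t$. Each addition removes at most $t$ states from $C_J$. At the end, $|T\setminus C_J|\le2t<|T|$, so $C_J$ is the required set.

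*Case $d\le2t$.* Suppose that $C_J$ is safe and that $X=T\setminus C_J$ has at most $t$ elements. At most $dt$ states of $C_J$ are predecessors of states in $X$. For each such state $i$, fix an allowed action $u_i$ with $\Gamma(i,u_i)\subseteq C_J$. The union of $X$ and the sets $F(i,u_i)$ has at most $t+dt^2<N-t$ elements, so there is a state $j\in T$ outside it.

We check that $C_J\cap C_j$ is safe. Let $i$ belong to this set. If $u_i$ was defined, then $j\notin F(i,u_i)$, so $\Gamma(i,u_i)\subseteq C_J\cap C_j$. Otherwise every allowed action at $i$ stays in $C_J$, and one of them stays in $C_j$. We can therefore add $j$ to $J$, and $X$ grows because $j\notin X$.

*Case $d>2t$.* We build an undirected graph on $T$. For each $i\in T$, fix an allowed action $u_i$. For each $j\in F(i,u_i)$ with $i\in C_j$, fix an allowed action $u_{ij}$ with $\Gamma(i,u_{ij})\subseteq C_j$, and join $j$ to every element of $F(i,u_{ij})$. There are no loops, because $j\notin F(i,u_{ij})$.

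The graph has at most $|T|t^2$ edges. By Turán's bound, which the minimum-degree greedy algorithm attains, we can find an independent set $I$ with

$$|I|\ge\frac{|T|}{2t^2+1}\ge\frac{N-t}{2t^2+1}>t .$$

We check that $C_J$ is safe for every $J\subseteq I$. Let $i\in C_J$. It suffices to find an allowed action at $i$ whose forced set misses $J$, since such an action stays in $C_J$. If $F(i,u_i)$ misses $J$, take $u_i$. Otherwise choose $j\in F(i,u_i)\cap J$. Then $i\in C_j$, so $u_{ij}$ is defined, and $F(i,u_{ij})$ misses $J$ by independence.

We can therefore add the elements of $I$ in any order. Since $I\subseteq T\setminus C_I$, more than $t$ states are eventually omitted. □

**Proof of Theorem 2.** Start with $T=S$ and all actions allowed, and proceed as follows.

(a) Repeatedly remove from $T$ the states with no allowed action, and disallow the actions that can leave $T$.

(b) If $T$ is empty, or $C_j$ is empty for some $j\in T$, declare the MDP unichain.

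(c) If $T$ or some $C_j$ omits more than $t$ states of $S$, return that set.

(d) If some allowed pair $(i,u)$ has $|F(i,u)|>t$, compute $C(F(i,u))$. If this set is nonempty, return it. Otherwise disallow $u$ at $i$ and go to (a).

(e) If there is no such pair, return the set given by Lemma 3.

There are at most $NM$ returns to (a), so the running time is polynomial. The hypotheses of Lemma 3 hold whenever (e) is reached. Every returned set is nonempty and closed, and omits more than $t$ states.

It remains to show that a multichain MDP is never declared unichain. Let $A$ and $B$ be distinct ergodic classes of a policy $\mu$. We claim that, throughout the algorithm, $A\cup B\subseteq T$ and $\mu(i)$ is allowed for every $i\in A\cup B$. In particular, $A$ and $B$ remain safe.

The claim holds initially, and step (a) preserves it. Suppose that step (d) examines a pair $(i,\mu(i))$ with $i\in A$. By (4), $F(i,\mu(i))\subseteq A$. Hence $C(F(i,\mu(i)))$ contains $B$, and the action is not disallowed. The case $i\in B$ is symmetric, and the claim follows.

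Thus $T$ is never empty. Moreover, every $j\in T$ lies outside $A$ or outside $B$, so $C_j$ is never empty. The algorithm cannot stop at (b).

Finally, under UC($t$) no nonempty closed set omits more than $t$ states, so the algorithm must declare the MDP unichain. It therefore solves MULTICHAIN($t$). □

**Corollary 4.** *Unless* P = NP, *Theorem 1 becomes false if $N^{1/2+\varepsilon}$ is replaced by $N^{\theta+\varepsilon}$, for any constant $\theta\in[0,1/2)$.*

**Proof.** Choose $\varepsilon>0$ with $2\theta+3\varepsilon<1$. If $d\le N^\varepsilon$ and $t=\lfloor N^{\theta+\varepsilon}\rfloor$, then (3) holds for all large $N$. Smaller instances can be solved by enumeration. □

## 4. Discussion

Theorem 1 limits how far the polynomial case of Feinberg and Yang [3] can be extended. Their hypothesis is that all policies have a recurrent state in common. In our unichain instances, any collection of fewer than $N^{1/2-\varepsilon}$ policies has a recurrent state in common, because their transient sets cannot cover $S$. It is nevertheless NP-hard to tell these MDPs from multichain ones. The ergodic classes of randomized stationary policies are closed too, so the same statements hold for such policies.

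In the other direction, Theorem 2 applies to MDPs outside the cases treated in [3]. For a simple example, let $N\ge5$ and $U=S$, and let action $u$ lead to a uniformly random state other than $u$. This MDP satisfies UC(1) and (3) with $t=1$. No state is absorbing under any action, and every state is transient under some policy.

The square root has a similar origin in the two theorems. In the reduction, a closed set can omit a few states from each of $K$ blocks, or many states from a few blocks of size about $N/K$. These losses balance at $K\approx\sqrt N$. In the algorithm, a forced set with more than $t$ elements lets us either stop or discard an action. If there is no such set, each omitted state rules out at most $dt$ further candidates, so we can continue until about $N/(dt)$ states are omitted.

Our bounds do not match when the in-degree is unrestricted. In that case MULTICHAIN($N^\theta$) is polynomial for $\theta<1/3$ and NP-hard for $\theta>1/2$. We leave the range $1/3\le\theta\le1/2$ open.

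## References

[1] I. Dinur, D. Steurer, Analytical approach to parallel repetition, in: Proc. 46th ACM Symposium on Theory of Computing, 2014, pp. 624–633; arXiv:1305.1979.

[2] U. Feige, A threshold of ln n for approximating set cover, J. ACM 45 (4) (1998) 634–652.

[3] E.A. Feinberg, F. Yang, On polynomial cases of the unichain classification problem for Markov decision processes, Oper. Res. Lett. 36 (5) (2008) 527–530.

[4] L.C.M. Kallenberg, Classification problems in MDPs, in: Z. Hou, J.A. Filar, A. Chen (Eds.), Markov Processes and Controlled Markov Chains, Kluwer, Boston, 2002, pp. 151–165.

[5] X. Li, Two source extractors for asymptotically optimal entropy, and (many) more, in: Proc. 64th IEEE Symposium on Foundations of Computer Science, 2023; arXiv:2303.06802.

[6] C. Lund, M. Yannakakis, On the hardness of approximating minimization problems, J. ACM 41 (5) (1994) 960–981.

[7] W. McCuaig, Intercyclic digraphs, in: N. Robertson, P. Seymour (Eds.), Graph Structure Theory, Contemporary Mathematics, vol. 147, American Mathematical Society, Providence, RI, 1993, pp. 203–245.

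[8] J.N. Tsitsiklis, NP-hardness of checking the unichain condition in average cost MDPs, Oper. Res. Lett. 35 (2007) 319–323.

[9] D. Zuckerman, Linear degree extractors and the inapproximability of Max Clique and Chromatic Number, Theory Comput. 3 (2007) 103–128.
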